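# A Parallelogram No-Trade Region Is within a Factor $\pi^{1/3}$ of Optimal for Any Number of Assets When Forecasts Covary Like Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a mean-variance investor who trades $N$ risky assets in continuous time and whose forecasts of price changes follow a Brownian motion. Policies are ranked by the long-run average utility lost to transaction costs. Suppose that forecast revisions have a covariance matrix proportional to that of price changes, as they do for exponentially weighted averages of past price changes. For proportional costs, we show that a parallelogram no-trade region, obtained from one convex program in $N$ variables, loses at most $\pi^{1/3}<1.47$ times as much as the optimal policy. This holds for every $N$ and every positive definite covariance matrix. An explicit policy attains the same factor under power market impact costs with exponent between one and two. For proportional costs and any positive definite covariance of revisions, the factor is $O((1+\log\min\{\chi,N\})^{1/3})$, where $\chi$ is the relative condition number of the two covariance matrices. This last bound holds even against perfect foresight, and examples show that our policy can lose a factor of this order.

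**Keywords:** Portfolio optimization, no-trade region, singular control, shadow price, market impact.

**JEL Classification:** G11, C61.

## 1 Introduction

The frictionless portfolio of Merton (1971) changes continuously, and an investor who pays transaction costs can follow it only approximately. With one risky asset the best way to do so is well understood: Davis and Norman (1990) show that she should trade just enough to stay inside an interval.

With several assets the interval becomes a region with an unknown boundary. Liu (2004) obtains a box for uncorrelated assets and constant absolute risk aversion. For two correlated assets, Muthuraman and Kumar (2006) and Lynch and Tan (2010) compute regions that are close to quadrilaterals or parallelograms. Possamaï, Soner, and Touzi (2015) and Cai, Rosenbaum, and Tankov (2017) relate the leading effect of small costs to a long-run average problem, in which the investor tracks a Brownian target. No explicit solution of that problem is known for general correlations.

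DeMiguel, Mei, and Nogales (2014), hereafter DMN, obtain an exact answer for any number of assets. They work in the mean-variance framework of Gârleanu and Pedersen (2013), hereafter G&P, and extend a single-period result of Dybvig (2005). Their no-trade region is a multi-dimensional parallelogram, and the optimal trade solves a quadratic program. Their target portfolio never moves, however, so under proportional costs the investor trades only once. This leaves open the question raised by the numerical literature: when the target moves and there are many correlated assets, how much is lost by using a parallelogram?

We address this question in the long-run average problem and make three contributions. The first is a guarantee that depends neither on the number of assets nor on their correlations. It requires forecast revisions to have a covariance matrix proportional to the covariance matrix $\Sigma$ of price changes. Under this assumption we construct a parallelogram whose loss is at most $\pi^{1/3}$ times the smallest loss of any policy. In symmetric markets its shape is given by $\Sigma^{1/2}$. The shape given by $\Sigma$, which is optimal for a fixed target, can lose a factor of order $N^{2/3}$.

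The second contribution is to obtain the same factor, under the same assumption, for market impact costs with exponent $p\in(1,2)$, with or without a bid-ask spread.

The third is to remove the assumption for proportional costs. The loss of our parallelogram is at most a universal constant times $(1+\log\min\{\chi,N\})^{1/3}$ times the loss of an investor with perfect foresight. Here $\chi$ measures how far the two covariance matrices are from being proportional. We also give markets in which our policy loses a factor of this order.

The closest earlier work proposes tractable policies and evaluates them instance by instance. Brown and Smith (2011) use information relaxations for this purpose. Boyd, Mueller, O'Donoghue, and Wang (2014) and Mei and Nogales (2018) derive policies from quadratic value functions, and our policies belong to that class. Brokmann, Itkin, Muhle-Karbe, and Schmidt (2025) replace nonlinear impact by a tuned quadratic cost, an idea that we also use. Ekren, Liu, and Muhle-Karbe (2018) optimize time-based rebalancing for many assets, and show that with one asset it loses a factor $(12/\pi)^{1/3}\approx1.56$. Emschwiller, Petit, and Bouchaud (2021) give a mean-field approximation. We know of no earlier guarantee for proportional costs that is uniform over both $N$ and $\Sigma$. The main new ingredient is a lower bound on the loss of every policy. We obtain it by using the mirror Langevin diffusion of Zhang, Peyré, Fadili, and Pereyra (2020) as a shadow price.

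Section 2 sets out the model. Sections 3 and 4 treat proportional and market impact costs. Section 5 allows general forecast revisions, and Section 6 concludes. The proofs are in Appendix A.

## 2 General Framework

Price changes have a constant covariance matrix $\Sigma\succ0$ per unit of time. Their conditional mean $\mu_t$, the investor's forecast, is a Brownian motion in her filtration with covariance matrix $\Xi\succ0$. Let $\gamma$ be her absolute risk aversion and put $R=\gamma\Sigma$. The Markowitz or target portfolio $x_t^*=R^{-1}\mu_t$ is then a Brownian motion with covariance matrix
$$A=R^{-1}\Xi R^{-1}.$$

A *policy* is an adapted right-continuous process $x$ of finite variation, which records the number of shares held. For definiteness it starts at $x_0^*$. Write $z=x^*-x$. The utility rate $x^\top\mu-\frac\gamma2x^\top\Sigma x$ falls short of its frictionless maximum by $\frac12z^\top Rz$. With proportional costs $\kappa_i>0$, the *loss* of the policy is therefore
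$$L(x)=\limsup_{T\to\infty}\frac1T\,E\left[\int_0^T\tfrac12z_t^\top Rz_t\,dt+\sum_{i=1}^N\kappa_i\int_0^T|dx_{i,t}|\right].\tag{1}$$
Let $L^*$ be the infimum of $L(x)$ over all policies.

Sections 3 and 4 rely on the following assumption.

**Assumption 1.** *There is an $s>0$ such that $\Xi=s^2\Sigma$. Equivalently, $A=\alpha R^{-1}$ with $\alpha=s^2/\gamma$.*

The assumption places no restriction on $\Sigma$. It holds when the forecast is an exponentially weighted average of past changes in the price vector $S$, so that $d\mu_t=s(dS_t-\mu_t\,dt)$. This is the steady-state Kalman filter for an unobserved Brownian drift with covariance $s^2\Sigma$, independent of the price noise. The sample mean used by DMN also has revisions with covariance proportional to $\Sigma$, although with a factor that declines over time. The assumption generally fails for an investor who rebalances towards constant weights, and Section 5 dispenses with it.

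## 3 Proportional Transaction Costs

### 3.1 The no-trade region

A matrix $P\succ0$ defines the parallelogram
$$|(Pz)_i|\le\kappa_i,\qquad i=1,\dots,N.\tag{2}$$
The associated *parallelogram policy* keeps $z$ in this region. It buys asset $i$ only when $(Pz)_i=\kappa_i$ and sells it only when $(Pz)_i=-\kappa_i$. Equivalently, $P^{1/2}z$ is reflected along the normal in a bounded convex polytope, so the policy exists and is unique (Tanaka, 1979). It is the continuous-time form of solving, at each date, the quadratic program
$$\min_x\ \tfrac12(x-x_t^*)^\top P(x-x_t^*)+\sum_i\kappa_i|x_i-x_{i,t-}|.$$
In DMN, $P$ is a multiple of $\Sigma$.

We choose $P$ differently. For $m\in(0,\infty)^N$, let $M=\operatorname{diag}(m)$ and
$$P_m=M^{-1/2}\big(M^{1/2}RM^{1/2}\big)^{1/2}M^{-1/2},\qquad\text{so that}\quad P_mMP_m=R.\tag{3}$$
This is the Riccati equation of a G&P investor who pays the quadratic cost $\sum_i\dot x_i^2/(2m_i)$. Define
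$$U=\min_{m\in(0,\infty)^N}\ \tfrac12\operatorname{tr}(AP_m)+\tfrac12\sum_im_i\kappa_i^2.\tag{4}$$
Let $\hat x$ be the parallelogram policy with $P=P_m$, where $m$ is the minimizer.

**Proposition 1.** *For any $\Xi\succ0$:*

1. *Problem (4) is convex and has a unique solution.*
2. *The policy $\hat x$ pays transaction costs at the long-run rate $\frac23U$, and $L(\hat x)\le U$.*

Our main result is that no policy does much better.

**Theorem 1.** *Suppose that Assumption 1 holds. Then, for every $N$, every $\Sigma\succ0$ and all $\kappa_i>0$:*

1. *Every policy has loss at least $\pi^{-1/3}U$. Consequently,*
$$L(\hat x)\le\pi^{1/3}L^*.$$
2. *With $m$ the solution of (4), the linear policy $\dot x=(\pi/2)^{1/3}MP_mz$ has loss $(2/\pi)^{1/3}U$, which is at most $2^{1/3}L^*$.*

We make three observations. First, the theorem locates the value of an $N$-dimensional free boundary problem between $0.682\,U$ and $0.861\,U$. The lower constant is nearly the best possible. When $\Sigma$ is diagonal the problem separates, and the one-dimensional solution (Karatzas, 1983) gives $L^*=3^{-1/3}U\approx0.693\,U$.

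Second, the better guarantee in Part 2 does not mean that the linear policy performs better. The bound $U$ charges the parallelogram as if the portfolio always sat at a corner. When $\Sigma$ is diagonal, its actual loss is $\frac79U$.

Third, the lower bound rests on shadow price duality (Cvitanić and Karatzas, 1996). We need a process that stays inside the bid-ask spread, covaries strongly with the target, and has a small drift. The G&P marginal cost is Gaussian, so it leaves the spread. One could round it asset by asset, as in the $\pi/2$ theorem of Nesterov (1998). But rounding the path adds a drift that may point along nearly riskless portfolios, where it is very expensive. We therefore round only the stationary distribution, and use a mirror Langevin diffusion to sustain that distribution with a drift of the G&P form.

### 3.2 The shape of the region

The next proposition gives the region in closed form for symmetric markets and compares it with the region for a fixed target.

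**Proposition 2.** *Suppose that Assumption 1 holds and that $\kappa_i=\kappa$ for all $i$.*

1. *If all diagonal entries of $\Sigma^{-1/2}$ equal $d$, then the no-trade region of $\hat x$ is*
$$\|\Sigma^{1/2}(x-x^*)\|_\infty\le\frac1\gamma\Big(\frac{\kappa s^2d}2\Big)^{1/3}.$$
2. *Let $N\ge2$ assets have unit variances. Let two of them have correlation $1-\varepsilon$, and let all other correlations be zero. As $\varepsilon\to0$, the smallest loss among parallelogram policies with $P$ proportional to $\Sigma$, divided by $U$, tends to $(N^2/6)^{1/3}$.*

Part 1 covers, for example, equally correlated assets with equal variances. The exponent $1/2$ lies midway between the exponent $0$ of a box and the exponent $1$ of DMN. Since $L^*\le U$, Part 2 shows that one pair of close substitutes can make the fixed-target shape inefficient, however its size is chosen.

## 4 Market Impact Costs

We now restrict the investor to absolutely continuous policies and replace the cost term in (1) by $\int_0^T\sum_ic_i(\dot x_{i,t})\,dt$, where
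$$c_i(v)=\kappa_i|v|+\lambda_i|v|^p,\qquad\kappa_i\ge0,\quad\lambda_i>0,\quad1<p<2.$$
Denote the loss and the optimal loss by $L_c$ and $L_c^*$. Let $c_i^*(y)=\max_v\{yv-c_i(v)\}$. The analogue of (4) is the convex program
$$U_c=\min_m\ \tfrac12\operatorname{tr}(AP_m)+\sum_i\delta_i(m_i),\qquad\delta_i(m_i)=\max_y\big\{\tfrac12m_iy^2-c_i^*(y)\big\}.\tag{5}$$

**Theorem 2.** *Suppose that Assumption 1 holds. Let $P=P_m$, where $m$ solves (5), and let $\hat x$ trade at the rates*
$$\dot{\hat x}_i=\operatorname{sign}\big((Pz)_i\big)\left(\frac{(|(Pz)_i|-\kappa_i)_+}{p\lambda_i}\right)^{1/(p-1)}.\tag{6}$$
*Then $\pi^{-1/3}U_c\le L_c^*\le L_c(\hat x)\le U_c$.*

Policy (6) does not trade inside the region (2), and outside it trades faster as the distance grows. The theorem also covers the cost $\lambda\|\Lambda^{1/p}\dot x\|_p^p$ of DMN for any $\Lambda\succ0$. Indeed, the substitution $x\mapsto\Lambda^{1/p}x$ makes this cost separable and preserves the relation $A=\alpha R^{-1}$.

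## 5 Model Robustness

We return to proportional costs and drop Assumption 1. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1/2}\Xi\Sigma^{-1/2}$, so that Assumption 1 says $\chi=1$.

We also strengthen the benchmark. The *perfect-foresight loss* $L^F$ is defined as in (1), except that the bracket is minimized over all finite-variation paths $x$ before the expectation is taken. Clearly $L^F\le L^*$.

**Theorem 3.**

1. *There is a universal constant $C$ such that, for all $N$, all $\Sigma,\Xi\succ0$ and all $\kappa_i>0$,*
$$L(\hat x)\le U\le C\big(1+\log\min\{\chi,N\}\big)^{1/3}L^F.$$
2. *For every $n\ge1$ there is a market with $N=2^n$ and $\chi=n^34^n$ in which $L(\hat x)\ge n^{1/3}L^*/27$.*

For bounded $\chi$ the guarantee thus remains independent of $N$ and $\Sigma$. In that case, knowing the whole future of the target reduces the loss by at most a constant factor. We have not tried to make $C$ small. Part 2 concerns the policy $\hat x$ only. We do not know whether some other parallelogram is always within a universal factor of optimal.

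## 6 Conclusions

When forecast revisions are Brownian and covary like prices, the number of assets and their correlations do not prevent nearly optimal trading. One convex program determines the optimal long-run loss within a factor $\pi^{1/3}$ and yields a policy that attains this factor, for both proportional and market impact costs. For proportional costs and other Brownian revisions, the factor grows at most like the cube root of a logarithm. Our results concern the continuous-time long-run average criterion. Finite horizons and mean-reverting forecasts are not covered.

## A Proofs of All Results

**Normalization.** Fix $m$ and change the unit in which each asset is counted, by $x\mapsto M^{-1/2}x$. This replaces $R$ by $M^{1/2}RM^{1/2}$, $A$ by $M^{-1/2}AM^{-1/2}$, $\kappa_i$ by $\sqrt{m_i}\,\kappa_i$, and $c_i(v)$ by $c_i(\sqrt{m_i}\,v)$. All losses are unchanged, as are $U$, $U_c$, $\chi$ and the relation $A=\alpha R^{-1}$. We may therefore assume that a given $m$ equals $(1,\dots,1)$. We call these *normalized units*, and in them we write
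$$\Omega=R^{1/2}=P_m,\qquad Q=\Omega^{-1}.$$
For a horizon $T>2$ we use the cutoff $\zeta_t=\min\{1,t,T-t\}$. The letter $Z$ denotes a standard normal variable.

### Proof of Proposition 1

**Part 1.** Diagonalizing $M^{1/2}RM^{1/2}$ gives
$$P_m=\frac2\pi\int_0^\infty(M+\xi^2R^{-1})^{-1}d\xi.\tag{A1}$$
The map $X\mapsto\operatorname{tr}(AX^{-1})$ is strictly convex on positive definite matrices, so the objective in (4) is strictly convex. It tends to infinity if some $m_i\to\infty$. It also does so if $m$ stays bounded and some $m_i\to0$, because $(\det P_m)^2=\det R/\det M$. Hence there is a unique minimizer.

**Part 2.** Under any parallelogram policy, Itô's formula gives
$$d\big(\tfrac12z^\top Pz\big)=(Pz)^\top dx^*-\sum_i\kappa_i|dx_i|+\tfrac12\operatorname{tr}(AP)\,dt.$$
Since $z$ is bounded, the long-run rate of transaction costs is $\frac12\operatorname{tr}(AP)$. For $P=P_m$, equations (2) and (3) give
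$$z^\top Rz=\sum_im_i(Pz)_i^2\le\sum_im_i\kappa_i^2.$$
Thus $L(\hat x)\le U$. Finally, $P_{tm}=t^{-1/2}P_m$, so optimality of $t=1$ yields
$$\tfrac12\operatorname{tr}(AP_m)=\sum_im_i\kappa_i^2=\tfrac23U.\tag{A2}$$
∎

### Proof of Theorem 1

Put $S=M^{1/2}RM^{1/2}$. Under Assumption 1, $\operatorname{tr}(AP_m)=\alpha\operatorname{tr}S^{-1/2}$. With $e_i$ the $i$th unit vector, $m_i\,\partial S/\partial m_i=\frac12(e_ie_i^\top S+Se_ie_i^\top)$. Therefore
$$m_i\frac{\partial}{\partial m_i}\operatorname{tr}(AP_m)=-\frac\alpha2(S^{-1/2})_{ii}.\tag{A3}$$
In normalized units, the first-order conditions for (4) and identity (A2) read
$$\kappa_i^2=\frac\alpha2Q_{ii},\qquad U=\frac32K,\qquad\text{where }K=\frac\alpha2\operatorname{tr}Q.\tag{A4}$$
Moreover $dx^*=\sqrt\alpha\,Q\,dW$ for a standard Brownian motion $W$.

For $0<\varepsilon<1$, let
$$\varphi(u)=(1-\varepsilon)\operatorname{erf}(u)+\frac{2\varepsilon}\pi\arctan u.$$
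Then $|\varphi|\le1$, and $\varphi'$ is positive and bounded. The function $a=1/\varphi'$ satisfies $a(u)=O(1+u^2)$ and $a'(u)=O(1+|u|)$. As $\varepsilon\to0$,
$$E\sqrt{\varphi'(Z)}\to\Big(\frac2{\sqrt\pi}\Big)^{1/2}Ee^{-Z^2/2}=\pi^{-1/4}.\tag{A5}$$

**Lemma 1.** *Let $\beta>0$ and $k_i=(\alpha Q_{ii}/2)^{1/2}$. After an independent Gaussian vector is added to the initial information, there is an adapted process $q$ with $q_t\sim\mathcal N(0,\alpha Q/2)$ for every $t$, such that $y_i=k_i\varphi(q_i/k_i)$ satisfies*
$$dy_i=-\beta(\Omega q)_i\,dt+\sqrt{\alpha\beta\,\varphi'(q_i/k_i)}\;dW_i.\tag{A6}$$

*Proof.* Put $a_i(u)=a(u/k_i)$ and consider
$$dq_i=\beta\Big[-a_i(q_i)(\Omega q)_i+\frac\alpha2a_i'(q_i)\Big]dt+\sqrt{\alpha\beta\,a_i(q_i)}\;dW_i.$$
The coefficients are smooth. If $\rho\propto\exp(-q^\top\Omega q/\alpha)$ is the density of $\mathcal N(0,\alpha Q/2)$, the generator is
$$\mathcal Gf=\frac{\alpha\beta}{2\rho}\sum_i\partial_i(\rho\,a_i\,\partial_if).$$
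For $f=\frac12q^\top\Omega q$, the growth bounds on $a$ give
$$\mathcal Gf=\beta\sum_i\Big[-a_i(\Omega q)_i^2+\frac\alpha2a_i'(\Omega q)_i+\frac\alpha2a_i\Omega_{ii}\Big]\le\text{const}\cdot(1+f).$$
The equation therefore has a strong solution that does not explode. A non-explosive elliptic diffusion with smooth coefficients, whose generator is symmetric with respect to a probability density, leaves that density invariant (Kent, 1978). We draw $q_0$ from $\rho$.

Finally, $a_i\,\partial y_i/\partial q_i=1$. Hence $\mathcal Gy_i=\frac{\alpha\beta}2\partial_i\log\rho=-\beta(\Omega q)_i$, and Itô's formula gives (A6). ∎

**Part 1.** Let $x$ be a policy with finite loss, so that $E\int_0^T|z|^2dt<\infty$ for every $T$. Each $q_{i,t}/k_i$ is standard normal. By (A6), the expected rate of the covariation $\sum_i\langle y_i,x_i^*\rangle$ is
$$\alpha\sqrt\beta\sum_iQ_{ii}\,E\sqrt{\varphi'(Z)}=2K\sqrt\beta\,E\sqrt{\varphi'(Z)}.$$
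Apply the product rule to $\zeta y^\top z$, which vanishes at $0$ and $T$. The stochastic integrals have mean zero because $y$ and $\varphi'$ are bounded. We obtain
$$E\int_0^T\zeta y^\top dx=2K\sqrt\beta\,E\sqrt{\varphi'(Z)}\int_0^T\zeta\,dt+E\int_0^Tz^\top b\,dt,\qquad b=\dot\zeta y-\beta\zeta\,\Omega q.$$
Now $\frac12|\Omega z|^2+z^\top b\ge-\frac12|Qb|^2$. The quantity $E|Qb|^2$ is bounded, and it equals $\beta^2K$ on $(1,T-1)$. Hence
$$\frac1TE\left[\int_0^T\tfrac12z^\top Rz\,dt+\int_0^T\zeta y^\top dx\right]\ge K\Big(2\sqrt\beta\,E\sqrt{\varphi'(Z)}-\frac{\beta^2}2\Big)-O(1/T).\tag{A7}$$

By (A4), $|\zeta y_i|\le k_i=\kappa_i$. So $\int\zeta y^\top dx$ is at most the transaction cost, and $L(x)$ is at least the main term on the right of (A7). Take $\beta=\pi^{-1/6}$ and let $\varepsilon\to0$. By (A5), that term tends to $\frac32\pi^{-1/3}K=\pi^{-1/3}U$. The bound on $L(\hat x)$ follows from Proposition 1.

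**Part 2.** Under $\dot x=\beta\Omega z$, the process $\Omega z$ is Ornstein–Uhlenbeck with limiting covariance $\alpha Q/(2\beta)$. By (A4), its $i$th coordinate has limiting variance $\kappa_i^2/\beta$. The loss is therefore
$$\frac K{2\beta}+K\sqrt{2\beta/\pi}.$$
At $\beta=(\pi/2)^{1/3}$ this equals $(2/\pi)^{1/3}U$. ∎

### Proof of Proposition 2

**Part 1.** By (A3), the first-order conditions hold when all $m_i$ equal
$$\bar m=\Big(\frac{\alpha(R^{-1/2})_{11}}{2\kappa^2}\Big)^{2/3}.\tag{A8}$$
Then $P_m=\bar m^{-1/2}R^{1/2}$, and substitution in (2) gives the formula.

**Part 2.** If $P=\tau R$, then $P^{1/2}z$ is an isotropic Brownian motion with normal reflection. Its limiting law is uniform, so $Pz$ is asymptotically uniform on $[-\kappa,\kappa]^N$. The loss is
$$\frac{\alpha\tau N}2+\frac{\kappa^2\operatorname{tr}R^{-1}}{6\tau^2},$$
and its minimum over $\tau$ is $\frac34(\alpha\kappa N)^{2/3}(\frac23\operatorname{tr}R^{-1})^{1/3}$. As $\varepsilon\to0$, we have $\operatorname{tr}R^{-1}\sim(\gamma\varepsilon)^{-1}$.

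Problem (4) separates over the blocks of $R$. For the correlated pair, $(R^{-1/2})_{11}\sim\frac12(\gamma\varepsilon)^{-1/2}$. Equations (A2) and (A8) then give $U\sim3(\alpha\kappa/4)^{2/3}(\gamma\varepsilon)^{-1/3}$. The ratio tends to $(N^2/6)^{1/3}$. ∎

### Proof of Theorem 2

Each $\delta_i$ is convex, nonnegative and unbounded as $m_i\to\infty$. So (5) has a unique solution, as in Proposition 1.

**Upper bound.** Rule (6) is locally Lipschitz in $z$ and satisfies $(Pz)_i\dot x_i=c_i(\dot x_i)+c_i^*((Pz)_i)$. Hence
$$d\big(\tfrac12z^\top Pz\big)=(Pz)^\top dx^*+\Big[\tfrac12\operatorname{tr}(AP)-\sum_ic_i(\dot x_i)-\sum_ic_i^*((Pz)_i)\Big]dt.$$
The drift is bounded above, so $z$ does not explode. By (3) and (5),
$$\tfrac12z^\top Rz-\sum_ic_i^*((Pz)_i)\le\sum_i\delta_i(m_i).$$
Localizing and taking expectations gives $L_c(\hat x)\le U_c$.

**Lower bound.** Work in normalized units. The function $t\mapsto c_i^*(\sqrt t)$ is a positive multiple of $\big[(\sqrt t-\kappa_i)_+^2\big]^{p/(2p-2)}$, and the exponent exceeds one. This function is therefore convex and superlinear. It vanishes on $[0,\kappa_i^2]$ and is strictly convex beyond that interval.

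It follows that the maximum defining $\delta_i(1)$ is attained at a unique $k_i\ge0$, and that $\delta_i'(1)=k_i^2/2$. By (A3), the first-order conditions for (5) are $k_i^2=\alpha Q_{ii}/2$, which matches Lemma 1. With $K=\frac\alpha2\operatorname{tr}Q$ as before,
$$U_c=\frac32K-\sum_ic_i^*(k_i).$$

Inequality (A7) does not involve the cost function, so it still holds. For any policy, convexity of $c_i^*(\sqrt t)$ gives
$$c_i(\dot x_i)\ge\zeta y_i\dot x_i-c_i^*(\zeta y_i)\ge\zeta y_i\dot x_i-c_i^*(k_i)\,\varphi(q_i/k_i)^2.$$
Taking $\beta=\pi^{-1/6}$ and letting $\varepsilon\to0$, we get
$$L_c^*\ge\frac32\pi^{-1/3}K-E\big[\operatorname{erf}(Z)^2\big]\sum_ic_i^*(k_i).$$
Since $\operatorname{erf}(u)=E\operatorname{sign}(u+Z/\sqrt2)$, the arcsine formula for the signs of correlated normal variables gives
$$E\big[\operatorname{erf}(Z)^2\big]=\frac2\pi\arcsin\frac23<\frac12<\pi^{-1/3}.$$
Thus $L_c^*\ge\pi^{-1/3}U_c$. ∎

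### Proof of Theorem 3, Part 1

Here $C$ denotes universal constants. By Brownian scaling, $L^F$ is homogeneous of degree $2/3$ in $\kappa$, and also in $A$. The same is true of $U$. We may therefore assume that
$$\chi^{-1}R^{-1}\preceq A\preceq R^{-1}.$$

**Step 1: a smooth Gaussian shadow price.** For $k\in\mathbb Z$, put
$$G_k=(M+4^kR^{-1})^{-1},\qquad V_k=\frac{2^k}{2\pi}\operatorname{tr}(AG_k),\qquad C_k=\frac{2^k}{2\pi}G_kAG_k,$$
and let $V=\sum_kV_k$. Comparison with (A1) gives $\frac14\operatorname{tr}(AP_m)\le V\le\frac12\operatorname{tr}(AP_m)$. Hence $V+\sum_im_i\kappa_i^2$ has a minimizer $m$. We use the normalized units for this $m$, in which $G_k=(I+4^kQ^2)^{-1}$. The first-order conditions and $G_k\preceq I$ give
$$\kappa_i^2=\sum_k(C_k)_{ii},\qquad\sum_i\kappa_i^2\le V,\qquad\operatorname{tr}(A\Omega)\le4V,\qquad U\le3V.\tag{A9}$$

Extend $x^*$ to a two-sided Brownian motion. Let $Y^k$ be $G_k$ times the part of the white noise $\dot x^*$ with frequencies $2^{k-1}<|\xi|\le2^k$. The $Y^k$ are independent stationary Gaussian processes with smooth paths. They satisfy $\operatorname{Cov}(Y^k_t)=C_k$ and $\operatorname{Cov}(\dot Y_t^k)\preceq4^kC_k$. With integrals against $dx^*$ defined pathwise by parts, $E\int\zeta(Y^k)^\top dx^*=V_k\int\zeta\,dt$.

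Choose $k_0$ with $\sum_{|k|\le k_0}V_k\ge0.99V$, and put $Y=\sum_{|k|\le k_0}Y^k$. For $f$ in the Sobolev space $H^1([0,T];\mathbb R^N)$, define
$$\|f\|^2=\frac1T\int_0^T\big(|f|^2+|Q\dot f|^2\big)dt.$$
Then $E\|Y\|^2\le\sum_k\operatorname{tr}(G_k^{-1}C_k)=V$.

*Claim. There is a $B\le C(1+\log\min\{\chi,N\})^{1/2}$ such that, for all large $T$, some random $f\in H^1$ satisfies $|Y_i-f_i|\le B\kappa_i$ on $[0,T]$ for every $i$, and $E\|f\|^2\le V/100$.*

**Step 2: the claim implies Part 1.** Let $y=\zeta(Y-f)$. For any finite-variation path $x$, integration by parts gives
$$\int_0^T\tfrac12|\Omega z|^2dt+B\sum_i\kappa_i\int_0^T|dx_i|\ \ge\ \int_0^Ty^\top dx^*-\tfrac12\int_0^T|Q\dot y|^2dt.$$
Since $|f_i|\le|Y_i|+B\kappa_i$, multiplication by $\zeta$ raises the root mean squares of $\|f\|$ and $\|Y\|$ by at most $O(T^{-1/2})$.

Let $dh=-\Omega h\,dt+dx^*$ with $h_0=0$. Then $E|\Omega h_t|^2\le\frac12\operatorname{tr}(A\Omega)\le2V$. The function $\tilde f=\zeta f$ vanishes at $0$ and $T$, so
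$$\int_0^T\tilde f^\top dx^*=\int_0^T(\tilde f-Q\dot{\tilde f})^\top\Omega h\,dt,\qquad\frac1T\int_0^T|\tilde f-Q\dot{\tilde f}|^2dt=\|\tilde f\|^2.$$
By the Cauchy–Schwarz inequality, the perfect-foresight loss with costs $B\kappa$ is at least
$$\big(0.99-\sqrt2/10-1.1^2/2\big)V\ge V/5.$$
Homogeneity and (A9) give $U\le15B^{2/3}L^F$.

**Step 3: the claim with $B\le C(1+\log\chi)^{1/2}$.** We truncate repeatedly. Each time, we keep the slow part of the excess and pass its fast part to the next round.

For a continuous path $g$ and $B>0$, let
$$d_B(g)=\min\big\{\|f\|:\ f\in H^1,\ |g_i-f_i|\le B\kappa_i\text{ on }[0,T]\text{ for all }i\big\}.$$
The minimizer is unique and measurable in $g$. The function $d_B$ is convex and lower semicontinuous in the uniform norm, and $d_{tB}(tg)=t\,d_B(g)$ for $t>0$. For random $g$, put $D_B(g)=(E\,d_B(g)^2)^{1/2}$.

Write $g\prec g'$ if $E\Phi(g)\le E\Phi(g')$ for every nonnegative, convex, lower semicontinuous functional $\Phi$. This holds if $g$ is a conditional expectation of a copy of $g'$. The relation is preserved by continuous linear maps, and it implies $D_B(g)\le D_B(g')$.

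Call $g$ *regular* if it is a linear image of finitely many independent, centered, stationary scalar Ornstein–Uhlenbeck processes, and $d\langle g\rangle\preceq I\,dt$. The next lemma uses the forward-backward martingale decomposition of Lyons and Zheng (1988).

**Lemma 2.** *Let $g$ be regular. Let $\eta_i=\psi_i(g_i)$, where $\psi_i$ is smooth, $|\psi_i'|\le1$ and $\psi_i''$ is bounded. Then $\eta-\eta_0\prec W'$, where $W'$ is a standard Brownian motion.*

*Proof.* The underlying Ornstein–Uhlenbeck vector has the same law when run backwards from $T$. Apply Itô's formula to $\eta$ in both directions of time, and let $\mathcal M$ and $\hat{\mathcal M}$ be the martingale parts. The drift terms cancel on subtraction, which leaves
$$\eta_t-\eta_0=\tfrac12\mathcal M_t+\tfrac12(\hat{\mathcal M}_{T-t}-\hat{\mathcal M}_T).$$
Each martingale has a quadratic variation rate $\Gamma_t\preceq I$. Adding $\int(I-\Gamma)^{1/2}dW''$, with $W''$ an independent Brownian motion, produces a standard Brownian motion. Its conditional mean given the Ornstein–Uhlenbeck path is the original martingale. Since $W'_{T-t}-W'_T$ is also a standard Brownian motion, convexity completes the proof. ∎

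We now define regular processes $g^0,g^1,\dots$ with
$$\operatorname{Var}(g^j_{i,t})\le4^{-j}\kappa_i^2.\tag{A10}$$

Let $g^0$ be the sum, over $|k|\le k_0$, of independent stationary Ornstein–Uhlenbeck processes with scalar rate $2^k$ and covariance $C_k$. It satisfies (A10) by (A9). It is regular because $A\preceq Q^2$ gives
$$\sum_k2^{k+1}C_k\preceq\frac1\pi\sum_k4^kQ^2(I+4^kQ^2)^{-2}\preceq\frac8{3\pi}I.$$
On the $k$th frequency band, $|k|\le k_0$, the spectral density of $Y$ is $G_kAG_k$. That of $g^0$ is at least $2^{k+1}C_k/(4^k+\xi^2)\succeq G_kAG_k/(2\pi)$. So $\sqrt{2\pi}\,g^0$ has the law of $Y$ plus an independent centered Gaussian process, and
$$Y\prec\sqrt{2\pi}\,g^0.\tag{A11}$$

For $j\ge1$, let $g^j$ be the stationary solution of $dg=-b_j\Omega g\,dt+dW'$, where $b_j=4^{j+1}\chi$. Diagonalizing $\Omega$ shows that it is regular, with covariance $Q/(2b_j)$. Bound (A10) follows from (A9) and
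$$\sum_{k\in\mathbb Z}C_k\succeq\frac1{2\pi\chi}\int_0^\infty Q^2(I+\xi^2Q^2)^{-2}d\xi=\frac Q{8\chi}.$$

Fix $j\ge0$ and $u>0$, and put $\ell_i=2^{-j}u\kappa_i$. Choose a smooth $\psi_i$ with $0\le\psi_i'\le1$, with $\psi_i=0$ on $[-\ell_i,\ell_i]$, and with $\psi_i'=1$ outside $[-2\ell_i,2\ell_i]$. The excess $\eta_i=\psi_i(g_i^j)$ satisfies
$$|g_i^j-\eta_i|\le2\ell_i,\qquad E|\eta_t|^2\le4^{-j}e^{-u^2/2}V.$$
The second bound uses (A9), (A10) and $E(|Z|-u)_+^2\le e^{-u^2/2}$.

Put $b=b_{j+1}$ and split $\eta=f+h$, where $\dot f=b\Omega(\eta-f)$ and $f_0=\eta_0$. Then $dh=-b\Omega h\,dt+d\eta$ and $h_0=0$. By Lemma 2, $h$ is dominated, in the order $\prec$, by the solution of the same equation driven by $W'$. Adding an independent stationary initial value gives $h\prec g^{j+1}$.

To bound $f$, note that $Q\dot f=bh$, so that $\frac d{dt}f^\top Qf=2b\,f^\top h$. Hence
$$\int_0^T\big(|f|^2+|h|^2\big)dt\le\int_0^T|\eta|^2dt+\frac{\eta_0^\top Q\eta_0}b.$$
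If $T$ exceeds the largest eigenvalue of $Q$, this gives $E\|f\|^2\le2b^2E|\eta_0|^2$. Since $g^j=(g^j-\eta)+f+h$, we conclude that for every $B'>0$,
$$D_{B'+2^{1-j}u}(g^j)\le D_{B'}(g^{j+1})+16\sqrt2\,\chi\,2^je^{-u^2/4}\sqrt V.\tag{A12}$$

Next, $D_1(g^j)\to0$ as $j\to\infty$ with $T$ fixed. Indeed, $E|g_t^j-g_{t'}^j|^2\le N|t-t'|$. By Kolmogorov's criterion, every moment of the $\frac13$-Hölder norm $H_j$ of $g^j$ is bounded in $j$. Together with (A10), this shows that $g^j\to0$ uniformly in probability. So $d_1(g^j)=0$ with probability tending to one. Piecewise linear interpolation bounds $d_1(g^j)$ by $(1+H_j)^3$ times a constant independent of $j$, which gives the required uniform integrability.

Now choose $u_j$ with $e^{-u_j^2/4}=4^{-j}/(1200\chi)$, and put
$$B_0=1+\sum_{j\ge0}2^{1-j}u_j\le C(1+\log\chi)^{1/2}.$$
Iterating (A12) gives $D_{B_0}(g^0)\le32\sqrt{2V}/1200$. By (A11), the choice $B=\sqrt{2\pi}\,B_0$ gives $D_B(Y)\le\sqrt V/10$, as claimed.

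**Step 4: the claim with $B\le C(1+\log N)^{1/2}$.** All band indices in this step lie in $[-k_0,k_0]$. Write $|v|_\kappa=\max_i|v_i|/\kappa_i$. For $u\ge1$, put
$$S_k=\sum_{j\le k}Y^j,\qquad\sigma_k=\max_{j\le k}|S_j|_\kappa,\qquad\theta_k=\min\{1,(2-\sigma_k/u)_+\},$$
and let $f=\sum_k(1-\theta_k)Y^k$. The $\theta_k$ are nonincreasing in $k$. With $\theta_{k_0+1}=0$, we have $Y-f=\sum_k(\theta_k-\theta_{k+1})S_k$. Hence $|Y-f|_\kappa\le2u$.

Both $f$ and $\dot f$ vanish unless $\sigma_{k_0}\ge u$. By Lévy's maximal inequality, this event has probability at most $4Ne^{-u^2/2}$ at each time. Also, almost everywhere,
$$|f|+|Q\dot f|\le\sum_k\Big(|Y^k|+|Q\dot Y^k|+|QY^k|\sum_{j\le k}|\dot Y^j|_\kappa\Big).$$
The variables $|Y^k|$, $|Q\dot Y^k|$ and $2^k|QY^k|$ have $L^2$ norms at most $\sqrt{V_k}$. The variable $|\dot Y^j|_\kappa$ has $L^2$ norm at most $2^j\sqrt N$. By Hölder's inequality and the equivalence of Gaussian moments, the $k$th summand has $L^4$ norm at most $C\sqrt{NV_k}$.

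Let $\omega_l$ be the eigenvalues of $\Omega$, and let $a_l$ be the diagonal entries of $A$ in a corresponding orthonormal eigenbasis. Then
$$\sum_k\sqrt{V_k}\le\sum_l\sum_k\Big(\frac{2^ka_l}{1+4^k/\omega_l^2}\Big)^{1/2}\le C\sum_l\sqrt{a_l\omega_l}\le C\sqrt{N\operatorname{tr}(A\Omega)}\le C\sqrt{NV}.$$
Therefore $(E\|f\|^2)^{1/2}\le CN^{5/4}e^{-u^2/8}\sqrt V$. The claim follows on taking $u=C(1+\log N)^{1/2}$. ∎

### Proof of Theorem 3, Part 2

Let $F$ be the $n\times N$ matrix whose columns are all the vectors in $\{-1,1\}^n$, so that $FF^\top=NI$. Let $\Pi$ be the orthogonal projection onto $\ker F$. Take
$$\kappa_i=1,\qquad R=F^\top F+n^{-3}\Pi,\qquad A=N^{-2}(F^\top F+\Pi).$$
The eigenvalues of $AR$ are $1$ and $n^{-3}N^{-2}$, which gives the stated $\chi$.

**The loss of $\hat x$.** Fix $m$, and put $\sigma=\sum_im_i$ and $H=FP_m^{-1}F^\top$. By (3),
$$H^2\preceq FP_m^{-1}RP_m^{-1}F^\top=FMF^\top.$$
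So $\operatorname{tr}H^2\le n\sigma$, and hence $\operatorname{tr}H^{-1}\ge n/\sqrt\sigma$. The matrix Cauchy–Schwarz inequality gives $FP_mF^\top\succeq N^2H^{-1}$, so $\operatorname{tr}(AP_m)\ge n/\sqrt\sigma$. Thus
$$U\ge\tfrac12\min_{\sigma>0}\big(n/\sqrt\sigma+\sigma\big)\ge\tfrac12n^{2/3}.$$
By Proposition 1, $L(\hat x)\ge\frac23U\ge\frac13n^{2/3}$.

**A better policy.** Divide time into cycles of length $n$. During a cycle, buy at speed $v=n^{1/3}$ the asset whose column in $F$ is $\operatorname{sign}(Fz)$, with $\operatorname{sign}(0)=1$. At the end of the cycle, trade to the target.

The process $Fx^*$ is a standard Brownian motion. Within a cycle, each $|(Fz)_j|$ is therefore a reflected Brownian motion with drift $-v$, started at zero. It is stochastically dominated by its exponential stationary law, so $E(Fz)_j^2\le1/(2v^2)$. Since $A_{ii}\le(n+1)/N^2$, we also have
$$\big(E\|z_t\|_1^2\big)^{1/2}\le vn+\sqrt{n(n+1)}\le3vn$$
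throughout the cycle. Adding the two parts of the tracking loss and the two kinds of trade gives
$$L^*\le\frac n{4v^2}+\frac{(3vn)^2}{2n^3}+v+3v\le9n^{1/3}.$$
Hence $L(\hat x)\ge n^{1/3}L^*/27$. ∎
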